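# Learning Weighted Grammars of Finite Index without Parse Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for multiplicity tree automata can learn a weighted context-free grammar when the queries specify parse trees. We show that parse trees are unnecessary for grammars of finite index. For every fixed $q$, the weights that a grammar of index $q$ assigns to words of a given length can be learned exactly, in randomised polynomial time, from nonadaptive evaluation queries. The grammar may be ambiguous and its weights are arbitrary field elements. The hypothesis is an arithmetic circuit. The result extends to multiple context-free grammars, and it gives polynomial-time black-box reconstruction of noncommutative circuits whose parse trees have bounded Strahler number.

For a grammar in Chomsky normal form with $s$ nonterminals and $n$ letters, the running time at length $d$ is $(nsd)^{2^{O(q)}}$. Every such grammar has index at most $1+\log_2 d$ at that length, and the running time stays subexponential up to index $\frac18\log_2 d$.

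The algorithm does not need a Hankel matrix of small rank. It needs only that certain Hankel matrices, whose rows and columns are interleaved in a constant number of blocks, are singular.

## 1. Introduction

A weighted context-free grammar gives each word the total weight of its derivation trees. Probabilistic context-free grammars are the best-known example. On words of a fixed length, weighted grammars are essentially the same as noncommutative arithmetic circuits. In both settings one observes a function of words, and the trees that produce it are hidden.

Building on Angluin (1987), Beimel et al. (2000) showed that multiplicity word automata are learnable in polynomial time. Klivans and Shpilka (2006) applied the method to algebraic branching programs and formulae. Forbes and Shpilka (2013) and Lu (2026) gave deterministic black-box algorithms for noncommutative branching programs. Habrard and Oncina (2006) extended the method to multiplicity tree automata, and Marušić and Worrell (2014) obtained an algorithm that remains polynomial when counterexamples are compressed.

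Marušić and Worrell closed their paper with two proposals: to use Hankel matrices to learn richer classes of circuits, and to learn weighted context-free grammars. For the second they envisaged queries on parse trees, which is also the setting of Fisman et al. (2023). A black box for a grammar or a circuit gives no access to parse trees, and without them both proposals meet the same obstacle. The algorithms above need a Hankel matrix of small rank, and summing over trees destroys this property. The word Hankel matrix of the palindromes has exponential rank (Nisan, 1991). Guessing one good tree does not help, because even skew circuits may grow exponentially when confined to a single tree shape (Lagarde et al., 2019). Bailly et al. (2013) treated the hidden trees by low-rank matrix completion, without a polynomial-time guarantee.

We overcome this obstacle for all grammars of *finite index*. A grammar has index $q$ if each of its trees can be derived with at most $q$ nonterminals pending at any time. Such grammars generate the derivation-bounded languages of Ginsburg and Spanier (1968), which include all finitely iterated substitutions of linear languages. In Chomsky normal form the index of a tree is its Strahler number plus one (see Esparza et al., 2014). The notion extends to the multiple context-free grammars of Seki et al. (1991), where it also covers copying and multitape automata.

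Our main contribution, Theorem 13 in Section 4, is a learning algorithm for weighted multiple context-free grammars that runs in polynomial time for every fixed index. It assumes nothing about ambiguity, positivity or genericity. For context-free grammars in Chomsky normal form, and hence for noncommutative circuits, the exponent is $2^{O(q)}$. On words of length $d$ the algorithm is therefore quasi-polynomial for $q=O(\log\log d)$, and subexponential for $q$ up to a constant fraction of its largest possible value.

The result is in the black-box model used for learning polynomials. Queries evaluate the polynomial defined by the grammar, so they are stronger than queries on single words. The hypothesis is a circuit that is correct on all words of the chosen length; it is not a grammar. We do not settle the case of unrestricted index.

The first step, in Section 3, is structural. Cut a word into a constant number of blocks, and let some blocks index the rows of a matrix and the others its columns. We find an assignment of blocks to rows and columns that makes this matrix singular for every small grammar of index $q$, wherever the cuts fall. Matrices of this kind were used for lower bounds on skew and related circuits by Limaye et al. (2016); see also Fijalkow et al. (2021). Our way of cutting derivation trees follows Hrubeš et al. (2011). The underlying combinatorial question, whether a sequence of signs can be consumed in a balanced way using few intervals, is close to the re-pairing game of Chistikov and Vyalyi (2020) and the balanced chains of Fabris et al. (2026).

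The second step, in Section 4, turns singularity into a learning algorithm. The Learner tabulates the target on inputs spliced together from boundedly many pieces of a few random points. Singularity expresses the value on an input with slightly more pieces as a rational function of this table. The table can then be updated as one of the random points is changed, position by position, into an arbitrary input.

Lower bounds have been turned into learning algorithms before, for Boolean circuits by Carmosino et al. (2016) and for nondegenerate arithmetic circuits by Kayal and Saha (2019). Recovering a polynomial from an identity among its restrictions or derivatives is familiar from Kabanets and Impagliazzo (2004) and Guo et al. (2022). The new ingredient here is a table of polynomial size that is closed under the resulting recurrence.

Finally, Section 5 shows that raising the index can make grammars exponentially smaller, and that our matrices need $2^{\Omega(q)}$ blocks.

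## 2. Preliminaries

Throughout, $\mathbb F$ is a field, $\Sigma$ is an alphabet of $n$ letters, and $d\ge2$ is a word length. The elements of $[d]=\{1,\dots,d\}$ are called *positions*. A set $S\subseteq[d]$ *cuts* an interval if it contains some but not all of its positions. A union of $k$ intervals cuts at most $2k$ members of any family of disjoint intervals.

### 2.1 Weighted Grammars

A *weighted multiple context-free grammar*, or simply *grammar*, has finitely many nonterminals. Each nonterminal $A$ has a *fan-out* $\varphi(A)\ge1$ and generates $\varphi(A)$-tuples of words. The start symbol has fan-out 1. There are finitely many rules
$$A(\alpha_1,\dots,\alpha_{\varphi(A)})\leftarrow B_1,\dots,B_k\qquad(k\ge0),$$
each with a weight in $\mathbb F$. The $\alpha_i$ are possibly empty strings of letters and variables. There is one variable for each component of each $B_j$, and it occurs exactly once in $\alpha_1\cdots\alpha_{\varphi(A)}$.

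A derivation tree yields a tuple of words by substitution, and its weight is the product of the weights of its rules. We assume that each word has finitely many derivation trees from the start symbol. The weight of the word is the sum of their weights. The *series at length $d$* is the resulting function $f:\Sigma^d\to\mathbb F$.

We also assume that each rule contains at most one letter. This can be arranged by inserting rules with one child that add a single letter to a component. Doing so costs one nonterminal per letter occurrence and preserves the index defined below.

A grammar is *context-free* if all fan-outs are 1. It is in *Chomsky normal form* (CNF) if, in the usual notation, all rules have the form $A\to BC$ or $A\to a$.

In a derivation tree of a word of length $d$, a node with nonterminal $A$ occupies a tuple of $\varphi(A)$ possibly empty intervals. We call this tuple its *placement*, and the union of the intervals its *span*.

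### 2.2 Index

A *derivation* of a tree expands its nodes one at a time, parents before children. A node is *pending* if it is unexpanded and is either the root or a child of an expanded node. The *index* of the tree is the least $q$ for which some derivation keeps the total fan-out of the pending nodes at most $q$.

A grammar has *index at most $q$ at length $d$* if all derivation trees of words of length $d$ have index at most $q$. For example, a linear grammar has index 1, or 2 in CNF. An automaton with $r$ tapes is a grammar of index $r$.

**Proposition 1.** *A CNF derivation tree with $k\ge1$ nodes whose two children are leaves has index at most $2+\log_2k$. In particular, every CNF grammar has index at most $1+\log_2d$ at length $d$.*

**Proof.** After expanding the root, completely derive the subtree with fewer such nodes, and then the other. The first subtree is either a leaf or has at most $k/2$ such nodes, so the bound follows by induction. For the last statement, note that $k\le d/2$. ∎

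### 2.3 Arithmetic Circuits

Our circuits have binary sum and product gates, and inputs labelled by variables or constants. Hypotheses will be ordinary commutative circuits.

A *noncommutative* circuit with variables $\Sigma$ can be read as a context-free grammar with one nonterminal per gate. A sum gives two unit rules, a product gives a binary rule, a variable gives a rule $A\to a$, and a constant gives a rule $A\to\varepsilon$ of that weight. The weight of a word is its coefficient in the output polynomial. The *index* of the circuit is that of this grammar.

Eliminating unit and $\varepsilon$-rules gives a CNF grammar with the same nonterminals and the same weights on nonempty words. This only deletes subtrees and contracts unary nodes, so it does not raise the index. Skew circuits, in which each product has an input as a child, have index at most 2. Circuits with at most $k$ other products on each path have index at most $k+2$.

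### 2.4 Interleaved Hankel Matrices

Let $V=\mathbb F^\Sigma$. We identify $f:\Sigma^d\to\mathbb F$ with the multilinear form
$$f(x_1,\dots,x_d)=\sum_{w\in\Sigma^d}f(w)\,x_{1,w_1}\cdots x_{d,w_d}$$
on $V^d$. Elements of $V^d$ are called *points*.

A *pattern* is a nonempty word $\pi\in\{+,-\}^t$ with equally many signs of each kind. A *division* is a partition of $[d]$ into $t$ nonempty intervals, called *blocks*. The $j$th block from the left has sign $\pi_j$.

Fix a division and points $y^1,\dots,y^N$. For $\iota\in[N]^t$, let $y^\iota$ be the point that agrees with $y^{\iota_j}$ on the $j$th block. The *interleaved Hankel matrix* has entries $f(y^\iota)$. The row is given by the coordinates of $\iota$ at positive blocks, and the column by those at negative blocks. The matrix is square, of order $N^{t/2}$. The pattern $+-$ gives the usual Hankel matrix of prefixes and suffixes.

We call $f$ *$(\pi,N)$-singular* if, for every division, this matrix is singular when the coordinates of $y^1,\dots,y^N$ are distinct indeterminates.

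### 2.5 The Learning Model

In an *evaluation query* the Learner submits $x\in V^d$ and the Teacher returns $f(x)$. This is a membership query for $f$ as a polynomial, as in Klivans and Shpilka (2006). The Learner must output a circuit that computes this polynomial. Substituting unit vectors then gives the weight of any word. If $\mathbb F$ is too small for the sampling in Section 4, we replace it by an extension field, over which queries are also allowed.

For a CNF grammar, the Teacher can answer a query by the inside algorithm, giving letter $a$ weight $x_{p,a}$ at position $p$. For a noncommutative circuit, one black-box evaluation suffices. Index matrices by $0,\dots,d$, substitute for each variable $a$ the matrix with superdiagonal $x_{1,a},\dots,x_{d,a}$ and zeros elsewhere, and read entry $(0,d)$.

## 3. Grammars of Finite Index Have Singular Hankel Matrices

Given a division, call $S\subseteq[d]$ *lopsided* if the number of blocks of one sign contained in $S$ exceeds the number of blocks of the other sign that meet $S$. A node is lopsided if its span is. We first show that lopsided nodes force singularity, and then construct patterns for which they cannot be avoided.

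### 3.1 From Lopsided Nodes to Singularity

**Lemma 2.** *Suppose that $S$ is lopsided, $g$ depends only on the positions in $S$, and $h$ depends only on the other positions. Then the interleaved Hankel matrix of $gh$ has rank at most $N^{t/2-1}$.*

**Proof.** Let $i_\pm$, $o_\pm$ and $c_\pm$ count the blocks of each sign that are inside $S$, outside $S$ and cut by $S$, respectively. After transposing if necessary, we have $i_+>i_-+c_-$.

Fix the coordinates of $\iota$ at the cut blocks, the negative inside blocks and the positive outside blocks. On the resulting submatrix, $g$ depends only on the row and $h$ only on the column, so the rank is at most 1. These submatrices partition the entries. Since $i_++o_++c_+=t/2$, their number is
$$N^{c_++c_-+i_-+o_+}=N^{t/2-(i_+-i_--c_-)}\le N^{t/2-1}.\qquad∎$$

**Lemma 3.** *Let $f$ be the series at length $d$ of a grammar with $s$ nonterminals and index at most $q$ at that length. Fix a division, and suppose that every derivation tree of a word of length $d$ has a lopsided node. Then the interleaved Hankel matrix of $f$ is singular whenever $N>s(d+1)^{2q}$.*

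**Proof.** Classify the trees by the nonterminal $A$ and placement $P$ of their first lopsided node in preorder. Since $\varphi(A)\le q$, there are at most $s(d+1)^{2q}$ classes.

Cut each tree of a nonempty class at this node, obtaining a context and a subtree. The placements of the hole and of all nodes of the context depend only on the context and the lengths of the intervals in $P$. These placements determine whether the hole is the first lopsided node. Hence any tree with root $A$ and these component lengths may replace the subtree without leaving the class.

The class is therefore a Cartesian product of a set of contexts and a set of subtrees. Its contribution to $f$ is a product $gh$ as in Lemma 2. Summing over classes bounds the rank by $s(d+1)^{2q}N^{t/2-1}<N^{t/2}$. ∎

### 3.2 From Finite Index to Lopsided Nodes

Give each position in a block $B$ the *charge* $\pm1/|B|$, according to the sign of $B$. Write $\omega(S)$ for the total charge of $S$.

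If $S$ is a union of $k$ intervals, then in the notation of Lemma 2 we have $c_++c_-\le2k$ and $\omega(S)\le i_++c_+-i_-$. Thus $\omega(S)>2k$ implies $i_+>i_-+c_-$. By symmetry,
$$|\omega(S)|\le2k\quad\text{if $S$ is a union of $k$ intervals and is not lopsided.}\tag{1}$$

For integers $c\ge2$ and $m\ge1$, define
$$U_1=(+)^{2c},\qquad U_{j+1}=\bigl(U_j\,(-)^{c^j}\bigr)^{2c},\qquad \pi(c,m)=U_m\,(-)^{2c^m}.$$
The signs of $U_j$ sum to $2c^j$, so $\pi(c,m)$ is a pattern. As $|U_j|\ge2c^j$, we have $|U_{j+1}|\le3c|U_j|$, and the pattern has length at most $2(3c)^m$.

For $j\in[m]$, the $c^j$ negative blocks that immediately follow a copy of $U_j$ in this construction form a *descent of level $j$*. Descents are pairwise disjoint intervals of positions. The pattern is designed so that no interval can gain much charge without crossing a long descent.

**Lemma 4.** *For $j\in[m]$, every interval of charge greater than $3c^j$ contains a descent of level $j$.*

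**Proof.** Every prefix of $U_j$ has charge in $[0,3c^j]$. This follows by induction from the inequality $(2c-1)c^j+3c^j\le3c^{j+1}$. Hence an interval inside a copy of $U_j$ has charge at most $3c^j$.

All positive blocks lie in copies of $U_j$. An interval of larger charge therefore meets two copies, and it contains the descent that follows the first. ∎

We begin with arbitrary grammars.

**Lemma 5.** *Fix a division for $\pi(10q,2q+1)$. Every derivation tree of index at most $q$ of a word of length $d$ has a lopsided node.*

**Proof.** Suppose not, and put $c=10q$. Take a derivation that witnesses the index, and let $S_\tau$ be the union of the spans of the nodes pending after $\tau$ steps. These sets decrease from $[d]$ to $\emptyset$, losing at most one position per step. Each is a union of at most $q$ intervals. Pending nodes have disjoint spans, so (1) gives $|\omega(S_\tau)|\le2q$.

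For a descent $\Delta$, let $a(\Delta)$ be the last time at which $\Delta\subseteq S_\tau$, and let $b(\Delta)$ be the first time at which $\Delta\cap S_\tau=\emptyset$. At all times strictly between these, $S_\tau$ cuts $\Delta$.

Let $\Delta$ have level $j\ge2$. The set
$$E=S_{a(\Delta)}\setminus\bigl(S_{b(\Delta)}\cup\Delta\bigr)$$
is a union of at most $2q+1\le3q$ disjoint intervals, and $\omega(E)\ge c^j-4q$. One of these intervals has charge at least
$$\frac{c^j-4q}{3q}=\frac{10c^{j-1}-4}{3}>3c^{j-1}.$$
By Lemma 4, $E$ contains a descent $\Delta'$ of level $j-1$. It satisfies $a(\Delta)\le a(\Delta')$ and $b(\Delta')\le b(\Delta)$.

Starting at level $2q+1$, we obtain one descent of each level, with nested time intervals. The descent of level 1 has more than one position, so some time $\tau$ lies strictly inside its time interval. Then $S_\tau$ cuts $2q+1$ disjoint intervals, which is impossible for a union of $q$ intervals. ∎

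In Chomsky normal form, a constant value of $c$ is enough.

**Lemma 6.** *Fix a division for $\pi(40,q)$. Every CNF derivation tree of index at most $q$ of a word of length $d$ has a lopsided node.*

**Proof.** Suppose not, and put $c=40$. By (1), every span has charge in $[-2,2]$. We prove the following claim by induction on $j\in[q]$:

> If the span of a node $\nu$ contains a subinterval $J$ of a descent of level $j$ with $\omega(J)\le-c^j/3$, then the subtree at $\nu$ has index at least $j+1$.

Applied to the root with $j=q$, the claim gives a contradiction. For $j=1$, the node $\nu$ is not a leaf, so its subtree has index at least 2.

Let $j\ge2$. The children of the lowest node whose span contains $J$ split $J$ in two. One child $\nu'$ receives a part $J'$ with $\omega(J')\le-c^j/6$, and $J'$ is a prefix or suffix of its span. The rest of that span is an interval $K$ with
$$\omega(K)\ge c^j/6-2.$$

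Follow the path from $\nu'$ down to the leaf at the position of $J'$ adjacent to $K$. Each subtree hanging off this path has its span in $K$ or in $J'$. The spans that lie in $K$ partition it; call them *tiles*. A union of consecutive tiles is the difference of two spans on the path, with a subset of $J'$ removed. Since $J'$ contains only negative charges,
$$\text{every union of consecutive tiles has charge at least }-4.\tag{2}$$

Let $K_1$ be the shortest initial union of tiles with charge greater than $3c^{j-1}$, and let $K_2=K\setminus K_1$. A tile has charge at most 2, so
$$\omega(K_2)\ge c^j/6-3c^{j-1}-4>3c^{j-1}.$$
By Lemma 4, each $K_i$ contains a descent of level $j-1$. By (2), the tiles contained in this descent have total charge at least $-4$, and at most two other tiles meet it. One of these meets it in an interval of charge at most
$$-(c^{j-1}-4)/2\le-c^{j-1}/3.$$
The induction hypothesis now gives two disjoint subtrees below $\nu$, one in each $K_i$, both of index at least $j$.

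In any derivation of the subtree at $\nu$, consider the first time at which one of these two subtrees has at least $j$ pending nodes. The other cannot yet be complete, so there is a further pending node in it or above it. This proves the claim. ∎

Lemmas 3, 5 and 6 give the result of this section.

**Proposition 7.** *Let $f$ be the series at length $d$ of a grammar with at most $s$ nonterminals and index at most $q$ at that length, and let $N=s(d+1)^{2q}+1$. Then $f$ is $(\pi,N)$-singular for $\pi=\pi(10q,2q+1)$, which has length at most $2(30q)^{2q+1}$. If the grammar is in CNF, the same holds for $\pi=\pi(40,q)$, which has length at most $2\cdot120^q$.*

## 4. The Learning Algorithm

We now show how to learn any $(\pi,N)$-singular function $f$. No other property of grammars is used. Section 4.1 describes the algorithm and Section 4.2 proves it correct. Section 4.3 converts its output to a circuit, and Section 4.4 bounds the cost.

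Let $t=|\pi|$ and let $\delta$ be the permitted failure probability. We assume $d>3t$, since otherwise the Learner can query all $n^d\le n^{3t}$ words.

### 4.1 The Algorithm

Put
$$M=n+N+3t+1,\qquad D=N^{t/2},\qquad Q=\bigl(d(M+1)\bigr)^{3t+2}.$$
Note that $(dD)^3\le Q$ and $(dn)^3\le Q$.

A *colouring* is a map $\chi:[d]\to\{0,\dots,M\}$. Its *runs* are the maximal intervals on which it is constant. Given a tuple of points $\mathbf a=(a^0,\dots,a^M)$, called *anchors*, write
$$f_\chi(\mathbf a)=f\bigl(a^{\chi(1)}_1,\dots,a^{\chi(d)}_d\bigr).$$
We use two sets of colourings, which together have at most $Q$ elements:

- the *table* $\mathcal T$, consisting of the colourings with at most $3t$ runs;
- the *border* $\mathcal B$, consisting of those with $3t+1$ or $3t+2$ runs.

Let $\chi[p\mapsto b]$ denote $\chi$ with position $p$ recoloured $b$. If $\chi\in\mathcal T$, then $\chi[p\mapsto b]\in\mathcal T\cup\mathcal B$.

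For each $\chi\in\mathcal B$, fix a division in which every block is a union of at least three runs. Also fix distinct colours $\kappa_2,\dots,\kappa_N$ that do not occur in $\chi$. For $\iota\in[N]^t$, define the colouring $\chi_\iota$ as follows: on the $j$th block it agrees with $\chi$ if $\iota_j=1$, and otherwise it is constantly $\kappa_{\iota_j}$. Recolouring a block in this way saves at least two runs. Therefore
$$\chi_\iota\in\mathcal T\quad\text{for all }\iota\ne(1,\dots,1).\tag{3}$$

The values $f_{\chi_\iota}(\mathbf a)$ form an interleaved Hankel matrix of order $D$. We separate its first row and column:
$$H_\chi(\mathbf a)=\begin{pmatrix}f_\chi(\mathbf a)&\alpha_\chi(\mathbf a)\\ \beta_\chi(\mathbf a)&G_\chi(\mathbf a)\end{pmatrix}.$$
By (3), every entry except the corner is indexed by a colouring in the table.

Table 1 gives the algorithm. Its output is a program with a register $T_\chi$ for each $\chi\in\mathcal T\cup\mathcal B$. The input $x$ is a tuple of indeterminates. The program computes in the ring $\mathbb F[[u]]$ of power series in the coordinates of $u=x-a^0$.

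---

**Algorithm LFI**

**Target:** a $(\pi,N)$-singular function $f:\Sigma^d\to\mathbb F$.

1. Draw all coordinates of the anchors $\mathbf a$ independently and uniformly from a subset of $\mathbb F$ of size at least $Q^2/\delta$. Query $f_\chi(\mathbf a)$ for every $\chi\in\mathcal T$.

2. For each $p\in[d]$, halt with failure unless $a^1_p,\dots,a^n_p$ is a basis of $V$. Compute the dual basis $\lambda_{p,1},\dots,\lambda_{p,n}$.

3. For each $\chi\in\mathcal B$, find the row set $I_\chi$ and column set $J_\chi$ of a largest nonsingular submatrix of $G_\chi(\mathbf a)$.

4. **Output** the following program.

   - 4.1. For each $\chi\in\mathcal T$, set $T_\chi\leftarrow f_\chi(\mathbf a)$.
   - 4.2. For $p=1,\dots,d$:
     - (a) For each $\chi\in\mathcal B$, arrange the registers $T_{\chi_\iota}$ with $\iota\ne(1,\dots,1)$ into $\alpha,\beta,G$ as above, and set
       $$T_\chi\leftarrow\alpha_{J_\chi}\,(G_{I_\chi,J_\chi})^{-1}\,\beta_{I_\chi}.$$
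       The value is 0 if $I_\chi$ is empty.
     - (b) For each $\chi\in\mathcal T$ with $\chi(p)=0$, set
       $$T_\chi\leftarrow T_\chi+\sum_{b=1}^n\lambda_{p,b}(u_p)\,T_{\chi[p\mapsto b]}.$$
   - 4.3. Return the register of the constant colouring 0.

*Table 1: The learning algorithm LFI.*

---

### 4.2 Correctness Proof

Let $\mathbf y$ be a tuple of anchors whose coordinates are distinct indeterminates. For $\chi\in\mathcal B$, let $\rho_\chi$ be the rank of $H_\chi(\mathbf y)$ over $\mathbb F(\mathbf y)$. We first show that this rank is attained away from the corner.

**Lemma 8.** *For every $\chi\in\mathcal B$, the matrix $G_\chi(\mathbf y)$ has rank $\rho_\chi$.*

**Proof.** The matrix $H_\chi(\mathbf y)$ is built from $N$ points: the point spliced according to $\chi$, and the anchors with colours $\kappa_2,\dots,\kappa_N$. These colours do not occur in $\chi$, so the coordinates of the $N$ points are distinct indeterminates. The matrix is singular by assumption. Hence some row is a linear combination of the others.

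Choose a block and permute the restrictions of the $N$ points to that block. This renames indeterminates, so it defines an automorphism of $\mathbb F(\mathbf y)$. Applied entrywise, the automorphism permutes the rows if the block is positive, and the columns if it is negative. Compositions of these automorphisms act transitively on the rows and carry linear dependencies to linear dependencies. Thus *every* row is a linear combination of the others. The same argument applies to columns.

Deleting the first row therefore preserves the rank. The first column is still a combination of the others afterwards, so it can be deleted too. ∎

Call $\mathbf a$ *good* if Step 2 succeeds and $G_\chi(\mathbf a)$ has rank $\rho_\chi$ for every $\chi\in\mathcal B$. Next we bound the chance of choosing anchors that are not good.

**Lemma 9.** *The anchors are good with probability at least $1-\delta$.*

**Proof.** For each $\chi\in\mathcal B$, Lemma 8 provides a nonzero minor of $G_\chi(\mathbf y)$ of order $\rho_\chi$, where the empty minor is 1. Its degree is at most $dD$. Multiply these minors together with the $d$ determinants tested in Step 2. The product is a nonzero polynomial of degree at most $QdD+dn\le Q^2$, and $\mathbf a$ is good whenever the product does not vanish at $\mathbf a$.

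A nonzero polynomial of degree $e$ vanishes with probability at most $e/L$ when its arguments are independent and uniform in a set of size $L$ (Schwartz, 1980; Zippel, 1979). The lemma follows. ∎

Although good anchors are defined by a condition at the single tuple $\mathbf a$, they make the program correct as a polynomial identity.

**Proposition 10.** *If $\mathbf a$ is good, then every matrix inverted by the output program is invertible over $\mathbb F[[u]]$, and the program returns $f(x)$.*

**Proof.** Let $\mathbf a^{(p)}$ be obtained from $\mathbf a$ by replacing $a^0$ with
$$(x_1,\dots,x_p,a^0_{p+1},\dots,a^0_d).$$
We show by induction that, after $p$ rounds,
$$T_\chi=f_\chi(\mathbf a^{(p)})\quad\text{for all }\chi\in\mathcal T.\tag{4}$$
For $p=0$ this is Step 4.1. Assume (4) after round $p-1$.

Consider $\chi\in\mathcal B$ in part (a) of round $p$, and write $I=I_\chi$ and $J=J_\chi$. By (3) and (4), the arrays $\alpha,\beta,G$ are the corresponding parts of $H_\chi(\mathbf a^{(p-1)})$. Setting $u=0$ turns $\mathbf a^{(p-1)}$ into $\mathbf a$. Thus $\det G_{I,J}$ has a nonzero constant term and is a unit of $\mathbb F[[u]]$.

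Since $\mathbf a$ is good, $|I|=|J|=\rho_\chi$. Every minor of $H_\chi(\mathbf y)$ of order $\rho_\chi+1$ is the zero polynomial. Substituting $\mathbf a^{(p-1)}$ for $\mathbf y$ gives
$$0=\det\begin{pmatrix}f_\chi(\mathbf a^{(p-1)})&\alpha_J\\ \beta_I&G_{I,J}\end{pmatrix}=\det G_{I,J}\cdot\Bigl(f_\chi(\mathbf a^{(p-1)})-\alpha_J(G_{I,J})^{-1}\beta_I\Bigr).$$
After part (a), therefore, $T_\chi=f_\chi(\mathbf a^{(p-1)})$ holds throughout $\mathcal T\cup\mathcal B$.

Now let $\chi\in\mathcal T$. If $\chi(p)\ne0$, then $f_\chi(\mathbf a^{(p)})=f_\chi(\mathbf a^{(p-1)})$, and the register is unchanged. If $\chi(p)=0$, we use
$$x_p=a^0_p+\sum_{b=1}^n\lambda_{p,b}(u_p)\,a^b_p.$$
Linearity of $f$ in its $p$th argument gives
$$f_\chi(\mathbf a^{(p)})=f_\chi(\mathbf a^{(p-1)})+\sum_{b=1}^n\lambda_{p,b}(u_p)\,f_{\chi[p\mapsto b]}(\mathbf a^{(p-1)}).$$
This is the value assigned in part (b), which does not modify the registers $T_{\chi[p\mapsto b]}$. Hence (4) holds after round $p$.

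Taking $p=d$ and the constant colouring 0 completes the proof. ∎

### 4.3 Division-Free Representation

At a particular word, some of the inverted matrices may become singular. We avoid this by the division elimination of Strassen (1973).

**Lemma 11.** *For good anchors, the output program can be converted, with $O(Q^2)$ field operations, into a division-free circuit of size $O(Q^2)$ for $f$.*

**Proof.** Represent each power series by its homogeneous components in $u$ of degrees $0,\dots,d$. This suffices because $f(a^0+u)$ has degree at most $d$. Sums and products are computed by the usual formulas for components. If an invertible matrix has components $A_0,A_1,\dots$, its inverse has components
$$C_0=A_0^{-1},\qquad C_e=-C_0\sum_{j=1}^eA_jC_{e-j}.$$
Here $A_0$ is one of the matrices found in Step 3, so $C_0$ can be computed in advance.

Part (a) of Step 4.2 needs $O(d^2D^3)$ gates per colouring and round. Part (b) needs $O(dn^2)$. There are $d$ rounds and at most $Q$ colourings, so the total is $O(Q^2)$. ∎

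Over $\mathbb Q$ we sample integers in Step 1, and bit lengths also stay polynomial. The degree-zero components come from the anchors and query answers by a fixed number of matrix products and inversions. We store them as constants, whose bit length is polynomial in $Q$, $\log(1/\delta)$ and the length of the answers.

In the remaining homogeneous circuit, suppose that the $g$th gate in topological order has degree $e\ge1$ in $u$. By induction its formal degree is at most $eg$, even when constants are counted as variables. The hypothesis thus has polynomial formal degree, and can be evaluated with polynomially many bit operations.

### 4.4 Complexity Analysis

Since $t<d$, we have $Q=(ndN)^{O(t)}$. Step 1 makes at most $Q$ queries, all chosen before any answer is seen. Steps 2 and 3 take $O(dn^3+QD^3)=O(Q^2)$ field operations by Gaussian elimination. Together with Lemma 9, Proposition 10 and Lemma 11, this proves the following.

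**Theorem 12.** *Let $\pi$ be a pattern of length $t$. Given nonadaptive evaluation queries to a $(\pi,N)$-singular function $f:\Sigma^d\to\mathbb F$, one can construct a circuit for $f$ with probability at least $1-\delta$. The number of queries, the number of field operations and the size of the circuit are $(ndN)^{O(t)}$.*

Substituting the parameters of Proposition 7 gives the main result.

**Theorem 13.** *Let $f$ be the series at length $d$ of a weighted multiple context-free grammar with $n$ letters, at most $s$ nonterminals and index at most $q$ at that length. Given these parameters and nonadaptive evaluation queries to $f$, a randomised algorithm outputs a circuit that computes $f$ exactly, with probability at least $1-\delta$. The number of queries, the number of field operations and the size of the circuit are at most*
$$(nsd)^{(2q)^{O(q)}}.$$
*For context-free grammars in Chomsky normal form they are at most*
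$$(nsd)^{2^{O(q)}}.$$
*Over $\mathbb Q$ and over finite fields, the bit complexity is polynomial in these bounds, $\log(1/\delta)$ and the length of the answers.*

Running the algorithm at each length learns the weights of all words of length at most $d$. For CNF grammars with $q\le\frac18\log_2d$, we have $t\le2d^{0.87}$ and $\log N=O(\log s+\log^2d)$. The cost is then $(2ns)^{O(d^{7/8})}$.

By Sections 2.3 and 2.5, the theorem also applies to circuits.

**Corollary 14.** *Suppose that a noncommutative polynomial of degree $d$ in $n$ variables has a circuit with $s$ gates and index at most $q$. From black-box evaluations on matrices of order at most $d+1$, a randomised algorithm using $(nsd)^{2^{O(q)}}$ field operations constructs, with high probability, commutative circuits for the multilinear forms of all its homogeneous components. In particular, these circuits compute all its coefficients.*

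## 5. Lower Bounds on Grammar Size and Pattern Length

We now show that grammars of higher index cannot be handled by converting them to grammars of lower index, and that exponentially long patterns are needed. Both facts follow from a construction with nested palindromes, essentially due to Limaye et al. (2016), once its index is taken into account.

**Lemma 15.** *Let $\pi$ be a pattern of length $t$, and let $d=t\ell$. There is a CNF grammar over $\{0,1\}$, with $O(d)$ nonterminals and index at most $1+\log_2t$, whose series at length $d$ is not $(\pi,N)$-singular for any $N\le2^\ell$.*

**Proof.** Divide $[d]$ into blocks of length $\ell$. Repeatedly cancelling adjacent opposite signs of $\pi$ gives a noncrossing perfect matching between positive and negative blocks. Let $f$ be the indicator of the words in which matched blocks are reversals of each other.

For each matched pair $e$ and letter $a$, take the rules
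$$P_{e,i}\to aP_{e,i+1}a\quad(1\le i<\ell),\qquad P_{e,\ell}\to aY_ea.$$
Here $Y_e$ lists, in order, the symbols $P_{e',1}$ of the pairs $e'$ nested immediately inside $e$. The start symbol generates the corresponding list for the outermost pairs. All weights are 1.

Binarising gives an unambiguous CNF grammar for $f$ with $O(d)$ nonterminals. A node with two leaf children arises only at the centre of an innermost pair. There are at most $t/2$ such nodes, so Proposition 1 bounds the index.

Choose distinct words $v_1,\dots,v_N\in\{0,1\}^\ell$. Let $y^i$ encode $v_i$ on every positive block and its reversal on every negative block. The interleaved Hankel matrix at these points is a permutation matrix, so its determinant is not identically zero. ∎

**Theorem 16.** *For every fixed $q$ and infinitely many $d$, there is a CNF grammar with $O(d)$ nonterminals and index at most $7q+2$ such that every CNF grammar of index at most $q$ with the same series at length $d$ has $2^{\Omega(d)}$ nonterminals.*

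**Proof.** Apply Lemma 15 to $\pi(40,q)$, whose length $t$ satisfies $1+\log_2t\le7q+2$. Suppose that the resulting series has a CNF grammar of index at most $q$ with $s$ nonterminals. Proposition 7 then forces $s(d+1)^{2q}+1>2^{d/t}$. ∎

Lemma 15 also shows that a pattern must have length greater than $2^{q-1}$ if it is to make the series of all CNF grammars of index $q$ singular with polynomial $N$. The length $2^{O(q)}$ in Proposition 7 is thus optimal up to the constant in the exponent. This limits our method; it is not a lower bound for arbitrary learners.

## 6. Future Work

The main remaining question is whether grammars of unrestricted index are learnable from evaluation queries. By Section 5, no fixed pattern will serve. Raz (2026), who also reports independent work of Liu and of Sra, has proved exponential lower bounds for general noncommutative circuits. His proof uses the asymptotic spectrum of tensors, and we do not know how to extract from it an efficiently computable identity that could replace the determinant in Proposition 10.

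For finite index, it would be desirable to output a grammar, and ideally one that is correct at all lengths. Our table is updated by rational functions, and we see no direct way to read nonterminals from it.

One may also ask whether evaluation queries can be replaced by queries on single words together with equivalence queries. Lemma 8 relies on the symmetry of generic anchors. Anchors taken from counterexamples lack this symmetry, so a different measure of progress would be needed.
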